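# Risk bounds for mixture density estimation at almost every target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded density by mixtures from a bounded parametric class, and ask whether the known risk bounds describe a typical target. They do not. Suppose that the class has $d$ parameters and smoothness $s$ in them. At almost every target, in the sense of prevalence, the excess Kullback–Leibler risk of the Maximum Likelihood Estimator (MLE) decays with every exponent below $\min(1,\frac12+\frac sd)$. The worst-case exponent is only $\frac12+\frac{s}{2d+2s}$. If $s>d/2$ and the densities are Hölder continuous, then for almost every target the best of all mixtures is a finite mixture, and the estimation error is $O(1/n)$ uniformly in the number of components. The exponent and the threshold $d/2$ cannot be improved.

**Mathematics Subject Classification.** 62G07, 62G20, 28C20.

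**Keywords and phrases.** Mixture density estimation, maximum likelihood, misspecification, prevalence, Gaussian processes.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent observations with an unknown density $f$ on a measure space $(\mathcal X,\mathcal F,\lambda)$. We estimate $f$ by mixing densities from a class $\mathcal H=\{\phi_\theta:\theta\in\Theta\}$, where $\Theta=[0,1]^d$ and
$$0<a\le\phi_\theta(x)\le b\quad\text{for all }\theta,x.$$
The lower bound forces $\lambda$ to be finite, and we normalize it to be a probability measure. The possible targets form the set $\mathcal P$ of all densities bounded away from zero and infinity.

Write $\mathcal C_k$ for the mixtures of at most $k$ members of $\mathcal H$, and $\mathcal C=\mathcal C_\infty$ for the set of all mixtures $\int\phi_\theta\,P(\mathrm d\theta)$. The loss is
$$D(f\|g)=\int f\log\frac fg\,\mathrm d\lambda,\qquad D(f\|\mathcal C_k)=\inf_{g\in\mathcal C_k}D(f\|g).$$
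Let $P_n$ be the empirical measure. The MLE $\hat f_k$, $1\le k\le\infty$, is any measurable maximizer of $P_n\log g$ over $\mathcal C_k$. The greedy estimator of Li and Barron [12] starts from $\tilde f_1=\hat f_1$, and takes $\tilde f_k$ to be the most likely convex combination of $\tilde f_{k-1}$ and one member of $\mathcal H$.

Rakhlin, Panchenko and Mukherjee bounded the risk of both estimators by the Dudley integral of $\mathcal H$. For the classes of Li and Barron, their result is the following.

**Theorem 1.1** ([16]). *Suppose that $\theta\mapsto\log\phi_\theta(x)$ is Lipschitz uniformly in $x$. If $a\le f\le b$, then*
$$\mathbb E D(f\|\hat f_k)-D(f\|\mathcal C)\le\frac{c_1}{k}+\frac{c_2}{\sqrt n},$$
*and the same holds for $\tilde f_k$.*

This is the case $\kappa=1/2$ of the family of bounds
$$\mathbb E D(f\|\hat f_k)-D(f\|\mathcal C)\le c\left(k^{-\kappa/(1-\kappa)}+n^{-\kappa}\right).\tag{1}$$
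For a class of smoothness $s$ in $\theta$, localization [2, 15, 20] and the approximation and entropy bounds for convex hulls [18] raise the exponent to
$$\kappa_0=\frac12+\frac{s}{2d+2s}.$$
No larger exponent is valid for all classes and all targets (see Rem. 4.5).

Theorem 1.1 does not require $f$ to be a mixture. Its targets range over a large set of bounded densities, so one can ask *how many of these targets are actually hard*. We show that the hard targets form a null set, and we find the exponent that holds outside a null set.

## 2. Main results

We assume throughout that, for some $s>0$,
$$\sup_{x\in\mathcal X}\|\theta\mapsto\phi_\theta(x)\|_{C^s(\Theta)}<\infty.\tag{2}$$
Here the $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of order $s+1-\lceil s\rceil$ of the highest ones. Thus $s=1$ is the hypothesis of Theorem 1.1. For $f\in\mathcal P$, let $g_f$ be the unique minimizer of $D(f\|\cdot)$ over the compact convex set $\mathcal C$.

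We use the standard notion of "almost every" in a Banach space, due to Christensen [3] and to Hunt, Sauer and Yorke [9]. Let $L^0_\infty$ be the space of bounded functions with integral zero. A *probe* is a random element $\xi$ of $L_\infty^0$ with a tight law. A property holds for *almost every target* if the targets at which it fails lie in a Borel set $\mathcal N\subset\mathcal P$ such that, for some probe,
$$\mathbb P(f_0+\xi\in\mathcal N)=0\quad\text{for every }f_0\in1+L^0_\infty.$$
Such null sets have empty interior and are closed under countable unions. When $\mathcal X$ is finite, they are the Lebesgue null sets.

**Theorem 2.1.** *Let $\frac12\le\kappa<\min(1,\frac12+\frac sd)$. For almost every target $f$ there is $c_f<\infty$ such that, for all $n$ and $k$,*
$$\mathbb E D(f\|\hat f_k)-D(f\|\mathcal C)\le c_f\left(k^{-\kappa/(1-\kappa)}+n^{-\kappa}\right),$$
$$\mathbb E D(f\|\tilde f_k)-D(f\|\mathcal C)\le c_f\left(k^{-1}+n^{-\kappa}\right).$$

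Above the threshold $s=d/2$, the endpoint $\kappa=1$ is attained under a mild further condition:
$$\mathcal X\subset\mathbb R^p\text{ is compact, and }\ \sup_\theta|\phi_\theta(x)-\phi_\theta(y)|\le c|x-y|^\alpha\ \text{ for some }\alpha\in(0,1].\tag{3}$$

**Theorem 2.2.** *Suppose that $s>d/2$ and (3) holds, or that $s>d$. For almost every target $f$:*

1. *$g_f$ is a finite mixture, so that $D(f\|\mathcal C_k)=D(f\|\mathcal C)$ for all $k\ge k_f$, where $k_f<\infty$;*
2. *there is $c_f<\infty$ such that, for all $n$ and all $1\le k\le\infty$,*
$$\mathbb E D(f\|\hat f_k)-D(f\|\mathcal C_k)\le\frac{c_f}{n};$$
3. *$\mathbb E D(f\|\tilde f_k)-D(f\|\mathcal C)\le c_f(1/k+1/n)$ for all $n$ and $k$.*

Below the threshold, both exponents in the bound for the MLE are optimal.

**Theorem 2.3.** *Let $s<d/2$. There is a class $\mathcal H$ satisfying (2) and (3) with the following property. Let $\frac12+\frac sd<\kappa<1$, and let $(\hat g_n)$ be any sequence of estimators with values in $\mathcal C$. Then neither of the statements*
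$$D(f\|\mathcal C_k)-D(f\|\mathcal C)=O(k^{-\kappa/(1-\kappa)}),\qquad \mathbb E D(f\|\hat g_n)-D(f\|\mathcal C)=O(n^{-\kappa})$$
*holds for almost every target.*

**Corollary 2.4.** *Let $\mathcal H$ be as in Theorem 1.1 and let $\varepsilon>0$. For almost every target, $\mathbb E D(f\|\hat f_k)-D(f\|\mathcal C)$ is*
$$O\left(k^{-1/\varepsilon}+n^{-1+\varepsilon}\right)\ \text{ if }d\le2,\qquad O\left(k^{-\frac{d+2}{d-2}+\varepsilon}+n^{-\frac12-\frac1d+\varepsilon}\right)\ \text{ if }d\ge3.$$

**Corollary 2.5.** *The conclusions of Theorem 2.2 hold for Gaussian densities truncated to a compact interval, with mean and variance ranging over compact intervals of $\mathbb R$ and $(0,\infty)$.*

**Remark 2.6.** Theorem 2.2 has a quantitative form. Its probe $\xi$ is a bounded Gaussian field determined by $\mathcal H$. Fix any $f_0\in\mathcal P$ and $\tau,u\in(0,1]$, and put $f=f_0+\tau\xi$. Outside an event of probability $u$, whenever $f\in\mathcal P$,
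$$k_f+\sup_n\,n\left[\mathbb E D(f\|\hat f_\infty)-D(f\|\mathcal C)\right]\le\frac{c\|f\|_\infty}{\tau u}.$$
The expectation is over the sample, and $c$ depends only on $\mathcal H$.

## 3. Discussion of the results

Both terms of Theorem 1.1 change at a typical target. For smooth classes, the approximation error vanishes after finitely many components. The estimation error remains independent of $k$, but has order $1/n$, with no logarithm. For rough classes, the gain over the exponent $1/2$ is $s/d$, which is more than twice the worst-case gain. The estimators are unchanged and do not use the probe.

These are results about misspecification. When $L_\infty$ is infinite-dimensional, the compact set $\mathcal C$ is itself null, so the theorems say nothing about a given $f\in\mathcal C$. Genericity *inside* a model behaves differently: Fraysse [7] found that, for classical estimators, the rate at almost every function of a Besov space is the minimax rate.

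The closest results we know concern particular kernels.

- Zhang and Volgushev [22] obtain the rate $1/n$ for the nonparametric MLE in Gaussian and Poisson models, assuming that the target is a finite mixture. In the Gaussian case, Han, Shen and Wu [8] show that the number of fitted components is then bounded in probability.
- Jankowski [10] showed that the Grenander estimator has a local $\sqrt n$ rate at points where it is misspecified.
- In rate-distortion theory, discreteness of optimal mixing distributions has been derived from analyticity of the kernel [17].

In Theorem 2.2, finiteness of the mixture is a conclusion, and neither analyticity nor identifiability is assumed.

Our proof studies the convex functional $f\mapsto\sup_g\int f\log g\,\mathrm d\lambda$. Its expected increase under Gaussian noise is an offset complexity in the sense of [13], and we show that it controls both the risk and the number of components. The *average* curvature of a maximum of affine functions is bounded by a Gaussian width, a fact familiar from perturbation methods in online learning [1]. As in [16], the width is tractable because taking a convex hull does not increase it. The maximal ergodic theorem then turns the average bound into a bound at almost every point, at all noise levels at once. A link between curvature and support size is also used by Jiang [11], who randomizes the weights of the observations.

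We do not know whether the conclusions of Theorem 2.2 hold at $s=d/2$, or whether (3) is needed when $d/2<s\le d$. We also make no claim about the number of atoms of $\hat f_\infty$ itself.

## 4. Proofs

The letter $c$ denotes positive constants that depend only on $\mathcal H$ and the chosen exponents. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\lambda)$. Variables denoted by $z$, with indices, are independent standard normals. The expected supremum of a process means the supremum of its expected maxima over finite sets.

If $G_i$ are centered Gaussian variables with arbitrary correlations, a union bound gives, for fixed $\delta>0$,
$$\operatorname{sd}(G_i)\le v\,i^{-\delta}\ \text{ for all }i\quad\Longrightarrow\quad\mathbb E\sup_i|G_i|\le cv.\tag{4}$$

For $f\in\mathcal P$, put $\mathcal E_k(g)=D(f\|g)-D(f\|\mathcal C_k)$. By Taylor's formula, for $g\in\mathcal C$,
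$$\frac{\inf f}{2b^2}\|g-g_f\|^2\le\mathcal E_\infty(g)-\big(1-\langle f/g_f,g\rangle\big)\le\frac{\|f\|_\infty}{2a^2}\|g-g_f\|^2.\tag{5}$$
Optimality of $g_f$ gives $\langle f/g_f,g\rangle\le1$ on $\mathcal C$.

Let $t_g=\log g-\int\log g\,\mathrm d\lambda$. We first place these functions in the convex hull of a decaying sequence. The interpolation step follows [18], and the passage to logarithms is in the spirit of [4].

**Lemma 4.1.** *Let $0<\gamma<s/d$. There are $\psi_i\in L_\infty^0$ with $\|\psi_i\|_\infty\le1$ such that every $g\in\mathcal C$ has an expansion*
$$t_g=\sum_{i\ge1}\beta_i(g)\psi_i,\qquad\sum_i i^\gamma|\beta_i(g)|\le c.\tag{6}$$
*Under (3), the $\psi_i$ can be chosen uniformly Hölder of some positive order.*

*Proof.* Put $q=1/\gamma>d/s$. We work in the Banach algebra $\mathbb A$ of bounded functions. Under (3), we use instead the Hölder algebra of order $\alpha'$, with $\alpha'>0$ so small that $s'=s(1-\alpha'/\alpha)$ satisfies $s'q>d$. In the first case put $s'=s$. For a countable family $U$ in $\mathbb A$, let
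$$[U]=\Big\{\sum_{u\in U}\beta_uu:\sum|\beta_u|\le1\Big\},\qquad |U|_q^q=\sum_{u\in U}\|u\|_{\mathbb A}^q.$$

For a dyadic cube $Q\subset\Theta$, let $I_Q(\theta)=\sum_\nu\ell_{Q,\nu}(\theta)\phi_\nu$ be the Lagrange interpolant of degree $\lceil s\rceil$ in each variable, with equally spaced nodes $\nu\in Q$. If $Q$ has side $2^{-j}$, then (2) gives $\|\phi_\theta-I_Q(\theta)\|_\infty\le c2^{-js}$ on $Q$.

Let $Q'$ be the parent of $Q$ and set $u_{Q,\nu}=\phi_\nu-I_{Q'}(\nu)$, with $I_{Q'}=0$ when $Q=\Theta$. At level $j$ there are at most $c2^{jd}$ such functions, and $\|u_{Q,\nu}\|_{\mathbb A}\le c2^{-js'}$. In the Hölder case, this follows by interpolating between the uniform norm and the bounded $\alpha$-Hölder norm. Telescoping along nested cubes $Q_j\ni\theta$ gives
$$\phi_\theta=\sum_j\sum_\nu\ell_{Q_j,\nu}(\theta)u_{Q_j,\nu},$$
with bounded coefficients. Hence $\mathcal H\subset[U]$ for the family $U=\{c(j+1)^2u_{Q,\nu}\}$, and $|U|_q<\infty$. Integrating the coefficients gives $\mathcal C\subset[U]$.

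Next fix $\varepsilon>0$ and split $U=U_0\cup U_1$, with $U_0$ finite and $|U_1|_q\le\varepsilon$. Partition $\mathcal C$ into finitely many pieces on which the $U_0$-coefficients vary by at most $\varepsilon$ in $\ell_1$. Choose $g_0$ in one piece. For all $g$ in that piece,
$$h:=g/g_0-1\in[V],\qquad V=g_0^{-1}(2\varepsilon U_0\cup4U_1).$$
The functions $1/g_0$ and $\log g_0$ are bounded in $\mathbb A$, uniformly over $g_0\in\mathcal C$. We may therefore choose $\varepsilon$ so that $|V|_q\le1/4$.

Let $V^m$ be the family of products of ordered $m$-tuples from $V$. Then $h^m\in[V^m]$ and $|V^m|_q\le4^{-m}$. By the power series of the logarithm,
$$\log g=\log g_0+\log(1+h)\in\Big[\{2\log g_0\}\cup\bigcup_{m\ge1}2^{m+1}V^m\Big].$$
The union of these families over the pieces has finite $|\cdot|_q$. When it is arranged by decreasing norm, its $i$-th member has norm at most $ci^{-\gamma}$. Centering and rescaling give (6). □

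Let $W$ be the isonormal Gaussian process on the mean-zero functions of $L_2(\lambda)$, extended by $W(1)=0$. For any $f\in L_1(\lambda)$, define
$$J_k(f,\sigma)=\mathbb E\sup_{g\in\mathcal C_k}\big[\langle f,\log g\rangle+\sigma W(t_g)\big]-\sup_{g\in\mathcal C_k}\langle f,\log g\rangle.$$
For $f\in\mathcal P$, this equals $\mathbb E\sup_{\mathcal C_k}[\sigma W(t_g)-\mathcal E_k(g)]$. It is nonnegative, convex in $\sigma$ and zero at $\sigma=0$, hence nondecreasing. By (4), (6) and the boundedness of $\log g$,
$$J_k(f,\sigma)\le c\sigma,\qquad|J_k(f,\sigma)-J_k(f',\sigma)|\le c\|f-f'\|_1.\tag{7}$$

**Theorem 4.2.** *Let $\frac12\le\kappa\le1$, $\kappa<\frac12+\frac sd$, $f\in\mathcal P$ and $A\ge1$. Suppose that*
$$J_k(f,\sigma)\le A\sigma^{2\kappa}\quad\text{for all }\sigma>0,\tag{8}$$
*and write $A_f=A\|f\|_\infty$.*

*(a) Suppose that an estimator $\hat g\in\mathcal C_k$ satisfies $P_n\log\hat g\ge P_n\log g^\circ-\Delta$, where $g^\circ\in\mathcal C_k$ and $\Delta$ are not random. Then*
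$$\mathbb E\,\mathcal E_k(\hat g)\le2\mathcal E_k(g^\circ)+2\Delta+cA_fn^{-\kappa}.$$

*(b) If $k=\infty$, then for each $\sigma\in(0,1]$ there is a mixture $g$ with at most $cA_f\sigma^{2\kappa-2}$ components and $\mathcal E_\infty(g)\le cA_f\sigma^{2\kappa}$.*

*Proof.* Use Lemma 4.1 with
$$\gamma=\kappa-\tfrac12+3\delta<s/d,\qquad\delta>0.\tag{9}$$

(a) Let $Z(g)=P_nt_g-\langle f,t_g\rangle$. The hypothesis gives
$$\mathcal E_k(\hat g)\le\mathcal E_k(g^\circ)+\Delta+Z(\hat g)-Z(g^\circ).$$
Double this inequality, subtract $\mathcal E_k(\hat g)$ and take expectations. It remains to bound $\mathbb E\sup_{\mathcal C_k}[2Z-\mathcal E_k]$. Symmetrization, followed by Jensen's inequality to replace signs by normal variables, gives
$$\mathbb E\sup_g[2Z(g)-\mathcal E_k(g)]\le\mathbb E\sup_g[Y(t_g)-\mathcal E_k(g)],\qquad Y(u)=\frac{c_0}n\sum_{m=1}^nz_mu(x_m),\tag{10}$$
where $c_0=4\sqrt{\pi/2}$.

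Put $\sigma^2=2c_0^2\|f\|_\infty/n$. Write $t_g=t_g'+t_g''$, where $t_g'$ consists of the first $n$ terms of (6). For $i>n$ we have $n^{-1/2}i^{-\gamma}\le n^{-\kappa}i^{-\delta}$. So (4) yields
$$\mathbb E\sup_g|Y(t_g'')|+\sigma\,\mathbb E\sup_g|W(t_g'')|\le cA_fn^{-\kappa}.\tag{11}$$

We now compare $Y$ with $\sigma W$ on the first $n$ terms. Let $v(x)=c_\delta(i^{-1/2-\delta}\psi_i(x))_{i\le n}$, with $c_\delta>0$ chosen independently of $n$ so that $|v(x)|\le1$. The matrices $X_m=v(x_m)v(x_m)^\top$ satisfy $e^{X_m}\preceq I+2X_m$, so $\log\mathbb Ee^{X_m}\preceq2\mathbb EX_m$. Apply Lemma A.2 with
$$H=-2n\mathbb EX_1-\operatorname{diag}\big(2\log(i+1)\big)_{i\le n}.$$
It gives $\mathbb E\operatorname{tr}\exp(H+\sum X_m)\le\sum_i(i+1)^{-2}\le1$. Thus the positive part $R$ of the largest eigenvalue of $H+\sum X_m$ satisfies $\mathbb Ee^R\le2$. For every $u=\sum_{i\le n}\beta_i\psi_i$, the inequality $H+\sum X_m\preceq RI$ implies
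$$\sum_mu(x_m)^2\le2n\|f\|_\infty\|u\|^2+c\sum_{i\le n}\beta_i^2\,i^{1+2\delta}\big(R+2\log(i+1)\big).$$

Conditionally on the sample, the increments of $Y(t'_g)$ therefore have variance no larger than those of $\sigma W(t_g')+Y'(g)$, where
$$Y'(g)=\frac cn\sum_{i\le n}\beta_i(g)\,i^{1/2+\delta}\sqrt{R+2\log(i+1)}\;z_i'.$$
For $i\le n$ we have $n^{-1}i^{1/2+\delta-\gamma}\le n^{-\kappa}i^{-2\delta}$. Hence $\mathbb E\sup_g|Y'(g)|\le cn^{-\kappa}\,\mathbb E\sqrt{1+R}\le cn^{-\kappa}$, by (4). Lemma A.1 and (11) now bound (10) by $J_k(f,\sigma)+cA_fn^{-\kappa}$, and (8) completes the proof of (a).

(b) Let $\mathcal H_f=\{\phi\in\mathcal H:\langle f/g_f,\phi\rangle=1\}$. Since $\langle f/g_f,\cdot\rangle\le1$ on $\mathcal H$, with equality at $g_f$, every mixing distribution of $g_f$ is carried by $\mathcal H_f$. So there is a polytope $F$ with vertices in $\mathcal H_f$ at $L_2$-distance at most $\sigma$ from $g_f$. By (5),
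$$\mathcal E_\infty(g)\le\tfrac12\Gamma\|g-g_f\|^2\quad\text{on }F,\qquad\Gamma=\|f\|_\infty/a^2.$$

Define
$$G(r)=\mathbb E\max_{g\in F}\big[rW(g)-\tfrac12\|g-g_f\|^2\big].$$
Then $G(\sigma)\ge-\sigma^2/2$. For $g,h\in\mathcal C$ we have $\|g-h\|^2\le b\langle g-h,t_g-t_h\rangle$, and so $\|g-h\|\le b\|t_g-t_h\|$. Lemma A.1 gives
$$G(2\sigma)\le\Gamma^{-1}J_\infty(f,2\Gamma b\sigma)\le cA_f\sigma^{2\kappa}.$$

Let $g^*$ be the maximizer in the definition of $G(\sigma)$. Using it as a candidate in $G(2\sigma)$, we find
$$\sigma\mathbb EW(g^*)\le G(2\sigma)-G(\sigma),\qquad\tfrac12\mathbb E\|g^*-g_f\|^2=\sigma\mathbb EW(g^*)-G(\sigma).$$
Both quantities are at most $cA_f\sigma^{2\kappa}$.

The point $g^*$ is the projection onto $F$ of a Gaussian perturbation of $g_f$. Let $N$ be the dimension of the smallest face containing it. Lemma A.3 gives $\mathbb EN=\mathbb EW(g^*)/\sigma\le cA_f\sigma^{2\kappa-2}$. By Markov's inequality, some realization has
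$$N\le cA_f\sigma^{2\kappa-2},\qquad\|g^*-g_f\|^2\le cA_f\sigma^{2\kappa}.$$
By Carathéodory's theorem, $g^*\in\mathcal C_{N+1}$.

This proves (b) with an extra factor $\Gamma$ in the bound on $\mathcal E_\infty$. To remove it, run the argument with $\sigma'=\sigma/\sqrt\Gamma$ in place of $\sigma$. Since $\Gamma\ge1$, both $G(2\sigma')$ and $-G(\sigma')$ are at most $cA\Gamma^{\kappa-1}\sigma^{2\kappa}$. We then obtain $N\le cA\Gamma^\kappa\sigma^{2\kappa-2}$ and $\mathcal E_\infty(g^*)\le cA\Gamma^\kappa\sigma^{2\kappa}$, and $A\Gamma^\kappa\le cA_f$. □

It remains to verify (8) at almost every target. By (7), the set of targets at which (8) fails for every $A$ is Borel. We begin with a bound on average.

**Lemma 4.3.** *Let $\kappa,\gamma,\delta$ and $(\psi_i)$ be as in (9). Let $\zeta$ be a centered Gaussian element of $L_2(\lambda)$ with integral zero. Suppose that its covariance satisfies $\Sigma\succeq\tau_i^2\,\psi_i\otimes\psi_i$ for each $i$, where $\tau_i=\tau i^{-1/2-\delta}$ and $0<\tau\le1$. Then, for all $f_0\in L_1(\lambda)$ and $\sigma>0$,*
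$$\mathbb EJ_\infty(f_0+\zeta,\sigma)\le c\,\sigma^{2\kappa}/\tau.$$

*Proof.* Put $Y(u)=\langle\zeta,u\rangle+\sigma W(u)$ and $T=\Sigma(\Sigma+\sigma^2)^{-1}$. For mean-zero $u$,
$$\operatorname{Var}Y(Tu)\le\langle u,\Sigma u\rangle,\qquad\operatorname{Var}Y(u-Tu)=\sigma^4\langle u,(\Sigma+\sigma^2)^{-1}u\rangle.$$
By the first relation and Lemma A.1,
$$\mathbb E\sup_g[\langle f_0,\log g\rangle+Y(Tt_g)]\le\mathbb E\sup_g\langle f_0+\zeta,\log g\rangle.$$
Therefore $\mathbb EJ_\infty(f_0+\zeta,\sigma)\le\mathbb E\sup_gY(t_g-Tt_g)$.

With $y=(\Sigma+\sigma^2)^{-1}\psi_i$, we have $\langle y,\psi_i\rangle\ge\langle y,\Sigma y\rangle\ge\tau_i^2\langle y,\psi_i\rangle^2$. So $\langle y,\psi_i\rangle\le\tau_i^{-2}$, and
$$\operatorname{sd}Y(\psi_i-T\psi_i)\le\min(\sigma,\sigma^2/\tau_i)\le\sigma^{2\kappa}\tau_i^{1-2\kappa}\le\tau^{-1}\sigma^{2\kappa}i^{\gamma-2\delta}.$$
Now use (4) and (6). □

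*Proof of Theorem 2.1.* The Gaussian element in Lemma 4.3 need not be bounded, so we truncate it in blocks. Choose $\kappa'$ with $\kappa<\kappa'<\min(1,\frac12+\frac sd)$, and use (9) with $\kappa'$. For $j\ge1$, let
$$\zeta_j=2^{-j(1/2+\delta)}\sum_{i\le2^j}z_{ji}\psi_i,\qquad\text{so that}\quad\operatorname{sd}\zeta_j(x)\le2^{-j\delta}.$$
Obtain $\xi_j$ by clipping $\zeta_j$ at $\pm2^{-j\delta/2}$ and subtracting the integral. The series $\xi=\sum_j\xi_j$ converges uniformly. Each term is a continuous function of finitely many normal variables, so $\xi$ is a probe. The Gaussian tail bound gives
$$\mathbb E\|\xi_j-\zeta_j\|_1\le2\exp(-2^{j\delta}/2).$$

Given $l\ge1$, let $m$ be the least integer with $2^{m\delta}\ge8l$. Then $\sum_{j\ge m}\mathbb E\|\xi_j-\zeta_j\|_1\le c4^{-l}$. For every $i$ there is $j\ge m$ with $i\le2^j\le2^mi$. Hence $\sum_{j\ge m}\zeta_j$ satisfies the hypothesis of Lemma 4.3 with
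$$1/\tau=2^{m(1/2+\delta)}\le c\,l^{1+1/(2\delta)}.$$
Condition on $\xi_1,\dots,\xi_{m-1}$, apply that lemma, and use (7). For every $f_0$, we obtain
$$\mathbb EJ_\infty(f_0+\xi,2^{-l})\le c\,l^{1+1/(2\delta)}4^{-l\kappa'}.$$
Thus $\sum_l4^{l\kappa}J_\infty(f_0+\xi,2^{-l})<\infty$ almost surely. By monotonicity in $\sigma$ and (7), almost every target satisfies (8) with $k=\infty$ and some $A$.

For such a target, Theorem 4.2(b) gives $D(f\|\mathcal C_k)-D(f\|\mathcal C)\le c_fk^{-\kappa/(1-\kappa)}$. Now apply part (a) to the class $\mathcal C_\infty$. For $\hat f_k$, take $g^\circ$ to be the best $k$-component mixture and $\Delta=0$. For $\tilde f_k$, take $g^\circ=g_f$ and $\Delta=c/k$, by Lemma A.5. □

The summation over $l$ in this proof loses the endpoint $\kappa=1$. The next lemma treats all noise levels at once.

**Lemma 4.4.** *Let $\gamma$ and $(\psi_i)$ be as in Lemma 4.1. Let $\xi=\sum_i\tau_iz_i\psi_i$, where $\sum\tau_i^2<\infty$ and $\tau_i\ge\tau i^{\delta-\gamma}$ for some $\tau,\delta>0$. For all $f_0\in L_1(\lambda)$, $1\le k\le\infty$ and $M>0$,*
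$$\mathbb P\Big(\sup_{\sigma>0}\frac{J_k(f_0+\xi,\sigma)}{\sigma^2}>M\Big)\le\frac{c}{\tau M}.$$

*Proof.* Let $V=\operatorname{span}(\psi_1,\dots,\psi_m)$, let $X$ be the orthogonal projection of $\xi$ onto $V$, and let $Z$ be an independent standard Gaussian vector in $V$. For $y\in V$, put
$$\Phi(y)=\sup_{g\in\mathcal C_k}\Big[\langle f_0,\log g\rangle+\sum_{i\le m}\beta_i(g)\langle y,\psi_i\rangle\Big],\qquad|y|_*=c\max_{i\le m}i^{-\gamma}|\langle y,\psi_i\rangle|,$$
with $c$ from (6). Then $\Phi$ is convex and $1$-Lipschitz for $|\cdot|_*$.

By (4) and (6), $\mathbb E_Z\Phi(X+\sigma Z)-\Phi(X)\to J_k(f_0+\xi,\sigma)$ for every $\sigma$ as $m\to\infty$. By Fatou's lemma, it suffices to prove the bound for these approximations, uniformly in $m$. For the same reason we may mollify $\Phi$. This preserves convexity and the Lipschitz property, and makes the second derivatives bounded.

The covariance $\Sigma$ of $X$ is invertible on $V$. Put $\Lambda=\Sigma^{-1}$. As in Lemma 4.3, $\operatorname{Var}\langle\Lambda X,\psi_i\rangle=\langle\psi_i,\Lambda\psi_i\rangle\le\tau_i^{-2}$. By (4),
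$$w:=\mathbb E|\Lambda X|_*\le c/\tau.$$

Consider the Ornstein–Uhlenbeck semigroup
$$S_r\Phi(y)=\mathbb E\Phi(e^{-r\Lambda}y+Z_r),\qquad Z_r\sim N\big(0,\Sigma(I-e^{-2r\Lambda})\big).$$
It preserves the law of $X$, and its generator is $\mathcal L\Phi(y)=\operatorname{tr}\nabla^2\Phi(y)-\langle\Lambda y,\nabla\Phi(y)\rangle$. Convexity and the Lipschitz property show that
$$h(y):=\mathcal L\Phi(y)+|\Lambda y|_*\ge0,$$
and invariance gives $\mathbb Eh(X)=w$.

We compare $S_r$ with the addition of $\sqrt{2r}Z$. Since $0\le u-1+e^{-u}\le u^2/2$ for $u\ge0$,
$$0\preceq2rI-\Sigma(I-e^{-2r\Lambda})\preceq2r^2\Lambda.$$
So $\sqrt{2r}Z$ has the law of an independent Gaussian sum $Z_r+Z_r'$ with $\mathbb E|Z'_r|_*\le\sqrt2\,rw$. Also, by Jensen's inequality,
$$|y-e^{-r\Lambda}y|_*\le\int_0^r|\Lambda e^{-u\Lambda}y|_*\,\mathrm du\le\int_0^rS_u(|\Lambda\cdot|_*)(y)\,\mathrm du.$$
Together with $S_r\Phi-\Phi=\int_0^rS_u\mathcal L\Phi\,\mathrm du$, these estimates give
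$$\frac{\mathbb E\Phi(y+\sqrt{2r}Z)-\Phi(y)}{r}\le\frac1r\int_0^rS_uh(y)\,\mathrm du+\sqrt2\,w.$$
Take $\sigma^2=2r$. For $M\ge2w$, Lemma A.4 bounds the probability in question by $2w/M$. For $M<2w$ this bound is trivial. □

*Proof of Theorem 2.2.* Suppose first that $s>d/2$ and (3) holds. Take $\gamma=\frac12+3\delta<s/d$ and $\tau_i=i^{-1/2-\delta}$. The $\psi_i$ are uniformly bounded and uniformly Hölder on a compact subset of $\mathbb R^p$. Dudley's entropy bound [5] therefore gives
$$\mathbb E\Big\|\sum_{m<i\le m'}\tau_iz_i\psi_i\Big\|_\infty\le c\Big(\sum_{i>m}\tau_i^2\Big)^{1/2}.$$
Thus the series in Lemma 4.4 converges in $C(\mathcal X)$ and defines a probe. If instead $s>d$, take $\gamma=1+3\delta<s/d$ and $\tau_i=i^{-1-\delta}$. The series then converges absolutely in $L_\infty$.

By Lemma 4.4, almost every target satisfies (8) with $\kappa=1$ for every $k\le\infty$, with a constant that may depend on $k$. Fix such a target. In Theorem 4.2(b), the bound $k_f$ on the number of components does not depend on $\sigma$. Letting $\sigma\to0$ and using compactness of $\mathcal C_{k_f}$ gives $g_f\in\mathcal C_{k_f}$.

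For $k\ge k_f$, apply Theorem 4.2(a) to $\hat f_k$ with the class $\mathcal C_\infty$, $g^\circ=g_f$ and $\Delta=0$. The resulting constant does not depend on $k$. For each of the finitely many $k<k_f$, apply it with the class $\mathcal C_k$ and its best element. This proves the second assertion. The third follows from Lemma A.5, as before. □

Remark 2.6 follows from the same proof, since Lemma 4.4 allows $A=c/(\tau u)$. Corollary 2.4 is Theorem 2.1 with $s=1$. The class in Corollary 2.5 satisfies (2) for every $s$.

For the lower bound, we build a class with many faces in mutually orthogonal directions. A probe cannot perturb all of them appreciably, and the target can select a face that the probe neglects.

*Proof of Theorem 2.3.* **The class.** Put $\rho=s/d<1/2$, and let $\eta>0$ be a sufficiently small absolute constant. For $j\ge1$, define
$$m_j=(j+1)!,\qquad K_j=2^{dm_j},\qquad\ell_j=2^{-j-m_1-\dots-m_j},\qquad\epsilon_j=\eta2^{-j-1}\ell_j^s.$$
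Let $M_j$ be the largest power of two not exceeding $\max(2,2^{-j}\epsilon_j\sqrt{K_j})$, and let $L_j=K_j/(2M_j)$. As $j\to\infty$,
$$\epsilon_j=K_j^{-\rho+o(1)},\qquad M_j=K_j^{1/2-\rho+o(1)},\qquad\epsilon_{j+1}=o(\epsilon_j/M_j),\qquad\frac{M_j}{L_j\epsilon_j^2}=O(4^{-j}).\tag{12}$$

Let $\mathcal X=\{-1,1\}^{\mathbb N}$ with the uniform measure. Divide the coordinates into consecutive blocks, the $j$-th consisting of two halves of $dm_j$ coordinates each. Choose distinct nonconstant Walsh functions $\chi^j_l$ of the first half and $e^j_{li}$ of the second half, for $l\le L_j$ and $i\le M_j$. Let $B_j$ be the simplex with vertices $0$ and $\chi^j_l+e^j_{li}$.

Let $\Theta$ be the cube of generation $0$. Divide each cube of generation $j-1$ into $K_j$ equal subcubes, and label these by vertices of $B_j$ so that every vertex occurs. The concentric cubes of half the side form generation $j$, and they have side $\ell_j$. On each subcube, let $v_j(\theta)$ be its label multiplied by a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, vanishes near the boundary, and equals one on the concentric cube. Put $v_j=0$ elsewhere, and
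$$\phi_\theta=1+\sum_j\epsilon_jv_j(\theta).$$

These are densities with $|\phi_\theta-1|\le\eta$. The $j$-th term has $C^s$ norm at most $c\epsilon_j\ell_j^{-s}\le c2^{-j}$, so (2) holds. Identify $\mathcal X$ with the Cantor set. Points that first differ in block $j$ are at least $3^{-2d(m_1+\dots+m_j)}$ apart, and the values of $\phi_\theta$ at them differ by at most $c\epsilon_j$. So (3) holds too.

Every sequence of labels is realized by some $\theta$, and hence
$$\mathcal C=1+\sum_j\epsilon_jB_j.$$
If $g\in\mathcal C_k$, then for each $j$ at most $k$ of the coefficients $\langle g,e^j_{li}\rangle$ are nonzero.

**The targets.** Let $\xi$ be any probe. For each of the two statements, we must find $f_0$ such that it fails at $f_0+\xi$ with positive probability. After conditioning and translating, we may assume that $\xi$ lies in a fixed compact set on which $\|\xi\|_\infty\le\eta$.

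Let $r_j$ be the largest $L_2$-distance from a point of this set to the space of functions of the first $j-1$ blocks. By compactness, $r_j\to0$. Put $a_j=\sqrt{r_j+\epsilon_j}$, and choose an infinite set $I$ with $\sum_{j\in I}a_j\le\eta$.

Let $\Pi_{jl}$ be the orthogonal projection onto the functions $\sum_ih_ie^j_{li}$, where the $h_i$ depend only on coordinates preceding the second half of block $j$. For fixed $j$, these spaces are mutually orthogonal. So some $l_j$ satisfies $\mathbb E\|\Pi_{jl_j}\xi\|^2\le\eta^2/L_j$. By (12), Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\|\Pi_{jl_j}\xi\|\le\eta\epsilon_j/\sqrt{M_j}\quad\text{for all large }j.\tag{13}$$

Write $\chi^j=\chi^j_{l_j}$ and $e^j(q)=\sum_iq_ie^j_{l_ji}$. Group the indices $i\le M_j$ in pairs. Let $\omega$ assign a sign to every pair at every level. Let $q_j$ be the probability vector whose entries on a pair are $(2/M_j,0)$ or $(0,2/M_j)$, according to this sign. Then $|q_j|^2=2/M_j$. Set
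$$f_\omega=1+\sum_{j\in I}\big(a_j\chi^j+\epsilon_je^j(q_j)\big),\qquad f=f_\omega+\xi.$$
We have $|f-1|\le3\eta$, so $f\in\mathcal P$.

**The best mixture.** Fix a large $j\in I$ at which (13) holds. Write $g_f=g_-+\epsilon_jv+g_+$, where $v\in B_j$, $g_-$ contains the constant and the earlier levels, and $g_+$ contains the later levels. By optimality, $v$ maximizes $\langle f/g_f,\cdot\rangle$ over $B_j$. Independence of the blocks gives
$$\langle f/g_f,\chi^j_l+e^j_{li}\rangle=a_j\mathbf 1_{\{l=l_j\}}\int g_-^{-1}\,\mathrm d\lambda+O(r_j+\epsilon_j).$$
Since $r_j+\epsilon_j=o(a_j)$, it follows that $v=\chi^j+e^j(p)$ for a probability vector $p$.

Put $u=e^j(q_j-p)$, $g_0=g_-+\epsilon_j\chi^j$ and $h=f/(g_0g_f)$. Then
$$f/g_f=f/g_0-h\big(\epsilon_je^j(p)+g_+\big).$$
The function $u/g_0$ lies in the range of $\Pi_{jl_j}$, and it is orthogonal to every term of $f_\omega$ except $\epsilon_je^j(q_j)$. Optimality therefore gives
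$$0\ge\langle f/g_f,u\rangle=\epsilon_j\langle hu,u\rangle+\epsilon_j\big\langle(g_0^{-1}-h)e^j(q_j),u\big\rangle+\big\langle g_0^{-1}\Pi_{jl_j}\xi-hg_+,u\big\rangle.$$
Both $h$ and $g_0^{-1}$ equal $1+O(\eta)$ uniformly, and $\|g_+\|_\infty\le4\epsilon_{j+1}$. By (12) and (13), for small $\eta$ and large $j$,
$$|p-q_j|=\|u\|\le\big(O(\eta)+o(1)\big)|q_j|\le|q_j|/10.$$

For $g\in\mathcal C$, let $p(g)=(\langle g,e^j_{l_ji}\rangle/\epsilon_j)_{i\le M_j}$. From (5) and Bessel's inequality,
$$\mathcal E_\infty(g)\ge\frac{\epsilon_j^2}4|p(g)-p|^2\ge\frac{\epsilon_j^2}4\Big(\frac12|p(g)-q_j|^2-\frac{|q_j|^2}{100}\Big).\tag{14}$$

**Approximation.** If $k=M_j/4$ and $g\in\mathcal C_k$, then $|p(g)-q_j|^2\ge|q_j|^2/2$. By (12) and (14),
$$D(f\|\mathcal C_k)-D(f\|\mathcal C)\ge c\,\epsilon_j^2/M_j=k^{-\frac{1/2+\rho}{1/2-\rho}+o(1)}.$$
So for every $\omega$, the first statement fails almost surely.

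**Estimation.** Let the signs $\omega$ be uniform, independent of each other and of $\xi$. Put $n_j=\lfloor M_j^2/(32\epsilon_j^2)\rfloor=K_j^{1+o(1)}$. Changing one sign at level $j$ changes $f$ to a density $f'$ with
$$D(f\|f')\le2\|f-f'\|^2=16\epsilon_j^2/M_j^2.$$
By Pinsker's inequality, the two laws of $n_j$ observations are within total variation distance $1/2$.

Guess each sign by comparing the two corresponding entries of $p(\hat g_{n_j})$. Let $\pi_j(\omega,\xi)$ be the expected fraction of wrong guesses. Its mean is at least $1/4$, so $\mathbb P(\pi_j\ge1/8)\ge1/8$. Each wrong guess contributes at least $2/M_j^2$ to $|p(\hat g_{n_j})-q_j|^2$. When $\pi_j\ge1/8$, the expectation of this squared distance is thus at least $|q_j|^2/16$, and (14) gives
$$\mathbb E D(f\|\hat g_{n_j})-D(f\|\mathcal C)\ge c\,\epsilon_j^2/M_j=n_j^{-1/2-\rho+o(1)}.$$
By Fatou's lemma and (13), this happens for infinitely many $j\in I$ with probability at least $1/8$. By Fubini's theorem, there is a fixed $\omega$ for which the second statement fails at $f_\omega+\xi$ with positive probability. □

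**Remark 4.5.** For arbitrary $s$ and $d$, run the same construction with $L_j=1$, $M_j=K_j/2$ and $\xi=0$, so that (13) is trivial. It gives a fixed target with excess risk at least $K_j^{-1-2\rho+o(1)}$ along a sequence of sample sizes $n_j=K_j^{2+2\rho+o(1)}$. This is the classical worst-case rate $n^{-\kappa_0+o(1)}$. In particular, "almost every" cannot be replaced by "every" in Theorems 2.1 and 2.2.

## 5. Appendix A

The following known results were used above.

**Lemma A.1** ([21] Sudakov–Fernique inequality with a drift). *Let $X$ and $Y$ be centered Gaussian processes with $\mathbb E(X_t-X_u)^2\le\mathbb E(Y_t-Y_u)^2$ for all $t,u$. For every nonrandom function $m$,*
$$\mathbb E\sup_t(X_t+m_t)\le\mathbb E\sup_t(Y_t+m_t).$$

**Lemma A.2** ([19] Consequence of Lieb's concavity theorem). *If $H$ is a fixed symmetric matrix and $X_1,\dots,X_n$ are independent bounded random symmetric matrices, then*
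$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_mX_m\Big)\le\operatorname{tr}\exp\Big(H+\sum_m\log\mathbb Ee^{X_m}\Big).$$

**Lemma A.3** (Stein's identity for projections; see [14] for cones). *Let $\Pi$ be the Euclidean projection onto a polytope, and let $Z$ be a standard Gaussian vector. If $N$ is the dimension of the smallest face containing $\Pi(y+\sigma Z)$, then*
$$\mathbb E\langle Z,\Pi(y+\sigma Z)\rangle=\sigma\,\mathbb EN.$$

Indeed, $\Pi$ is Lipschitz, and near almost every point it is the projection onto the affine hull of that face. Its divergence is therefore $N$.

**Lemma A.4** ([6], Sect. VIII.7, Maximal ergodic inequality). *Let $(S_r)$ be a strongly continuous Markov semigroup on $L_1(\mu)$, where $\mu$ is an invariant probability measure. For integrable $h\ge0$ and $M>0$,*
$$\mu\Big(\sup_{r>0}\frac1r\int_0^rS_uh\,\mathrm du>M\Big)\le\frac2M\int h\,\mathrm d\mu.$$

**Lemma A.5** ([12]; see also [16], Sect. 4). *There is a constant $c$, depending only on $b/a$, such that $P_n\log\tilde f_k\ge P_n\log g-c/k$ for every sample, every $k$ and every $g\in\mathcal C$.*
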